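# A Lower Bound and a Stability Threshold for Two-Stage Sampling in Bayesian Copula Density Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarkar, Pati, Mallick and Carroll fit their copula deconvolution model with a sampler that ignores the copula when it updates the marginals, but uses it when it imputes the latent intakes. We show that this shortcut can fail in a correctly specified model. We consider regularly consumed components, homoscedastic normal errors, smooth finite-dimensional marginal families with compact parameter sets, and exact draws in each block of the sampler.

Whenever an explicit matrix has spectral radius above one, a draw from the stationary distribution has mean squared error at least of order $1/\log n$, and that distribution contracts at no polynomial rate. The exact posterior has mean squared error $O_P(1/n)$. For normal true marginals and families with Hermite polynomial scores, we compute the spectrum. With two standardized components, latent correlation $\rho$ and error covariance $(\sigma_{\ell\ell'})$, the truth is locally stable for every common order of the two families if and only if the number of recalls satisfies
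$$m\ \ge\ \{\rho\sigma_{12}-\min(\sigma_{11},\sigma_{22})\}/(1-\rho^2).$$
Finally, for every $m$, we construct an open set of true parameters and error covariances on which a fixed neighborhood of the truth has exponentially small stationary probability.

**Some Key Words:** Attenuation matrix, Copula, Density deconvolution, Incompatible Gibbs sampler, Measurement error, Pseudo-likelihood.

**Short/Running Title:** Two-Stage Sampling in Copula Deconvolution

## 1 Introduction

**Problem Statement:** Sarkar et al. (2021) estimate the joint density of long-term dietary intakes $X$ from 24-hour recalls by joining flexible marginal models with a Gaussian copula. Their sampler, described in Section S.4 of their supplement, does not target the exact posterior. It updates the marginal parameters as if the components of $X$ were independent, and then updates the copula and the latent intakes under the full model. They justify this by the good performance of two-stage estimation with directly observed data, and they leave convergence guarantees to future work. We ask what guarantees such a sampler can have.

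The difficulty is feedback. When $X$ is latent, the copula affects the imputed values from which the marginals are learned. The truth remains a fixed point of the large-sample iteration, but it need not attract.

**Correlated Errors and the Attenuation Matrix:** Recalls of different components made on the same day have correlated errors, which Sarkar et al. (2021) allow for. The coefficient matrix $A$ in the regression of the true intakes on the mean recalls is familiar in nutritional epidemiology. Its diagonal entries are called attenuation factors and its other entries contamination factors (Freedman et al., 2011). When both the intakes and the errors are correlated, an attenuation factor can be negative. For two normally distributed intakes, we show that this is exactly when making the marginal models more flexible destabilizes the sampler.

**Existing Results and Their Limitations:** For directly observed data, Joe (2005) gave the asymptotic theory of two-stage copula estimation, and dos Santos Silva and Lopes (2008) compared two-stage and joint Bayesian fits. Smith et al. (2023) proved asymptotic normality of the two-stage, or cut, posterior. Kock et al. (2026) studied modular inference with possibly misspecified marginals. These results do not cover a sampler that imputes the variables whose marginals are being fitted.

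Plummer (2015) showed that a naive cut sampler need not converge to the intended cut distribution. Liu et al. (2014) gave sufficient conditions for consistency of chained imputation with valid but incompatible models. Neither decides whether the present sampler is consistent, and we know of no earlier lower bound or stability criterion for it.

Several of our tools are classical. The linearization follows that of the EM algorithm (Dempster et al., 1977), whose estimating equation version is studied by Elashoff and Ryan (2004). The probabilistic arguments adapt ideas on randomly perturbed dynamical systems from Kifer (1981), Ruelle (1981) and Pemantle (1990).

**Outline of the Results:** We work with continuous recalls, homoscedastic normal errors, regular parametric marginals and exact block draws.

- Theorem 1 turns local instability into a lower bound for the stationary distribution.
- Theorem 2 computes the spectrum at a normal truth and gives the exact threshold for two components. The threshold is unbounded. Thus no fixed number of recalls ensures stability, including the three required by the identifiability theorem of Sarkar et al. (2021).
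- Corollary 1 extends the instability to general rich families, to normal mixtures and to estimated error distributions.
- Theorem 3 proves outright inconsistency on an open set.

**Outline of the Article:** Section 2 describes the model and states the results. Section 3 gives two examples and Section 4 concludes. Proofs are in the Appendix.

## 2 Deconvolution Model and Main Results

### 2.1 Latent Variable Framework

For subjects $i=1,\dots,n$ and recalls $j=1,\dots,m$, we observe
$$W_{i,j}=X_i+U_{i,j}\in\mathbb R^d .$$
The $X_i$ and $U_{i,j}$ are all independent, and $U_{i,j}\sim N(0,\Sigma_U)$. The matrix $\Sigma_U=(\sigma_{\ell\ell'})$ is positive definite, and is known except in Corollary 1(c).

The $\ell$th marginal of $X$ has density $f_{\ell,\alpha}$, distribution function $F_{\ell,\alpha}$ and normal score $g_{\ell,\alpha}=\Phi^{-1}\circ F_{\ell,\alpha}$. The marginals may share coordinates of $\alpha$. With $\theta=(\alpha,R)$ and $\phi_R$ the $N(0,R)$ density, the Gaussian copula model is
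$$f_\theta(x)=\phi_R\{g_{1,\alpha}(x_1),\dots,g_{d,\alpha}(x_d)\}\prod_{\ell}g'_{\ell,\alpha}(x_\ell).$$
The true value is $\theta_0$, and $E$ denotes expectation under it. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Assumptions.**

**(A1)** The parameter set $\Theta=\mathcal A\times\mathcal R$ is compact and convex, $\mathcal R$ consists of positive definite correlation matrices, and $\theta_0$ is interior. The priors on $\alpha$ and $R$ are independent, with densities bounded above and away from zero.

**(A2)** For $\alpha$ in a neighborhood of $\mathcal A$, each $g=g_{\ell,\alpha}(x)$ is infinitely differentiable in $(\alpha,x)$. Uniformly in $\alpha$, we have $c|x|-C\le |g|\le C(1+|x|)$, and $1/g'$ and each partial derivative of $g$ are bounded by polynomials in $|x|$.

**(A3)** No $\alpha\ne\alpha_0$ gives the same $d$ marginals as $\alpha_0$. The sum of the marginal Fisher information matrices at $\alpha_0$ is nonsingular.

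Under these assumptions $|\theta-\theta_0|$ and $\|f_\theta-f_{\theta_0}\|_1$ are comparable, so the results below also describe estimation of the density.

### 2.2 The Two-Stage Sampler

One sweep from $\theta$ has three steps.

1. Draw each $X_i$ from its conditional distribution given $\theta$ and the recalls.
2. Draw $\alpha^+$ with density proportional to its prior times $\prod_i\prod_\ell f_{\ell,\alpha}(X_{\ell,i})$.
3. Draw $R^+$ with density proportional to its prior times $\prod_i f_{(\alpha^+,R)}(X_i)$.

Sarkar et al. (2021) target these distributions with Gibbs and Metropolis–Hastings moves, whereas we take the draws to be exact. For fixed data the transition density is bounded away from zero on $\Theta\times\Theta$. The chain therefore converges from every starting point to a unique stationary distribution $\Pi_n$.

Let $s_\theta=\partial_\theta\log f_\theta(X)$ be the full score. The two-stage score is
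$$\psi_\theta=\Big(\partial_\alpha\sum_\ell\log f_{\ell,\alpha}(X_\ell),\ \partial_R\log f_\theta(X)\Big).$$
We omit the subscript at $\theta_0$. A bar denotes conditional expectation given a subject's recalls $W$. Define
$$Q=E(\psi s^{\rm T}),\qquad \bar Q=E(\bar\psi\,\bar s^{\rm T}),\qquad J=I-Q^{-1}\bar Q .$$
The matrix $Q$ is block triangular, with the marginal and copula information matrices on its diagonal, so it is nonsingular. Lemma 2 shows that $J$ is the Jacobian at $\theta_0$ of the large-sample limit of one sweep. Let $r$ be its spectral radius.

### 2.3 A Lower Bound

**Theorem 1.** *Assume (A1)–(A3). The exact posterior expectation of $|\theta-\theta_0|^2$ is $O_P(1/n)$. The two-stage sampler behaves as follows.*

*(a) If $r>1$, there is $\delta>0$ with the following property. For every $\epsilon>0$ there is $c>0$ such that, for each fixed $a\in(0,1/2)$ and all large $n$, with probability at least $1-\epsilon$,*
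$$\Pi_n(|\theta-\theta_0|>\delta)\ge \frac{c}{\log n},\qquad \Pi_n(|\theta-\theta_0|>n^{-a})\ge ca .$$

*(b) If $r<1$, there are $c,C>0$, $\mu<1$ and a neighborhood of $\theta_0$ such that a chain started there has mean squared error, given the data, at most $C\mu^t+O_P(1/n)$ after $t$ sweeps, uniformly in $t\le e^{cn}$.*

In case (a), a stationary draw has mean squared error at least of order $1/\log n$, and $\Pi_n$ contracts at no polynomial rate. Neither a longer run nor a better starting value changes this.

### 2.4 The Stability Threshold

Let $H_k$ be the Hermite polynomials orthogonal under the standard normal density $\phi$, with leading coefficient one. We call $\theta_0$ a *normal point of orders* $K_1,\dots,K_d\ge2$ if

- the marginals have separate parameters,
- the true marginals are standard normal, and
- the scores of the $\ell$th family at the truth span the same space as $H_1,\dots,H_{K_\ell}$.

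Order two corresponds to location and scale, order three adds skewness, and order four adds kurtosis. Standardization is only a choice of units. A family of any order $K$ satisfying (A2) and (A3) on any cube around $\alpha_0=0$ is given by
$$g_\alpha(x)=-\sum_{k=1}^K\alpha_kH_{k-1}(0)+\int_0^x\Big[1-\tfrac12\tanh\Big\{2\sum_{k=1}^K\alpha_kH'_{k-1}(y)\Big\}\Big]dy .$$

With $R$ the true correlation matrix, put
$$\Omega=\Sigma_U/m,\qquad A=(a_{\ell\ell'})=R(R+\Omega)^{-1},\qquad \Gamma=(\gamma_{\ell\ell'})=AR .$$
Thus $A$ is the attenuation matrix, and $\Gamma={\rm cov}(\bar X)$ at a normal point. For $d=2$, write $\rho=R_{12}$ and
$$\tau=\frac{\gamma_{12}^2}{\gamma_{11}\gamma_{22}},\qquad \Delta_k=a_{11}a_{22}-\tau^{k-1}a_{12}a_{21},\qquad m^*=\frac{\rho\sigma_{12}-\min(\sigma_{11},\sigma_{22})}{1-\rho^2}.$$

**Theorem 2.** *Assume (A1)–(A3), and let $\theta_0$ be a normal point of orders $K_1,\dots,K_d$.*

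*(a) The matrix $J$ is similar to a block diagonal matrix. One block has all its eigenvalues in $(0,1)$. The others are $I-M_k$ for $3\le k\le\max_\ell K_\ell$, where*
$$M_k=\big(\gamma_{\ell\ell'}^{\,k-1}a_{\ell\ell'}\big)_{\ell,\ell':\,K_\ell,K_{\ell'}\ge k}.$$

*(b) If $\Sigma_U$ or $R$ is diagonal, then $r<1$.*

*(c) If the diagonal entries of $A$ are nonzero and at least one is negative, then $r>1$ for every sufficiently large common order $K$.*

*(d) Let $d=2$ and $K_1=K_2=K\ge3$. Then $r<1$ if $\Delta_K>0$, and $r>1$ if $\Delta_K<0$. Consequently $r<1$ for all $K$ when $m\ge m^*$, and $r>1$ for all large $K$ when $m<m^*$.*

For any fixed error covariance with $\sigma_{12}>\min(\sigma_{11},\sigma_{22})$, the threshold $m^*$ tends to infinity as $\rho\to1$. The instability does not depend on Hermite families or on a known error distribution.

**Corollary 1.** *Let $R,\Sigma_U$ and $m$ be such that the diagonal entries of $A$ are nonzero and at least one is negative. Then $r>1$, and the bounds of Theorem 1(a) hold, in each of the following settings.*

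*(a) (Rich families.) The true marginals are standard normal and have separate parameters. The model is far enough along a sequence of models satisfying (A1)–(A3) in which each marginal score space increases to a dense subspace of the mean-zero functions in $L^2(\phi)$.*

*(b) (Normal mixtures.) Each marginal is a mixture of $N$ normals with its own parameters, $N$ is large enough, and $\theta_0$ lies in a certain nonempty open set. Here (A1) holds, and throughout $\Theta$ the weights and variances are positive and the means are strictly ordered. For $d=2$, any $N\ge2$ with $\Delta_{3N-1}<0$ is large enough.*

*(c) (Estimated errors.) We have $m\ge2$, no $a_{\ell\ell}$ equals $m$, and $\theta_0$ is a normal point of large enough common order $K$. The errors are fitted by a second Gaussian copula model satisfying (A1)–(A3). Its marginals have separate parameters, with scores at the normal truth spanning $H_2,\dots,H_K$ of the standardized error. It is updated from the residuals $W_{i,j}-X_i$ as in Steps 2 and 3, and $J$ is formed from the scores of all parameters.*

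### 2.5 Inconsistency

Theorem 1(a) leaves open the possibility of very slow consistency. The next result rules this out on an open set.

**Theorem 3.** *Let $d=2$, $m\ge1$ and $0<|\rho|<1$, and let $K\ge4$ be even. Take any model and prior satisfying (A1)–(A3) at a normal point $\theta_*$ of orders $(K,K)$ with correlation $\rho$. There is a nonempty open set of pairs $(\theta_0,\Sigma_U)$, including pairs with $\theta_0=\theta_*$, such that for each pair there are $\delta,c>0$ with*
$$P\big\{\Pi_n(|\theta-\theta_0|\le\delta)\le e^{-cn}\big\}\to1 .$$
*At the same pairs, the exact posterior contracts at rate $n^{-1/2}$.*

## 3 Examples

**Correlated errors:** Let $\rho=0.9$, and let the errors have standard deviations $3$ and $1.5$ and correlation $0.9$. Then $m^*\approx7.34$, so stability at all orders needs eight recalls. With $m=4$,
$$A\approx\begin{pmatrix}-0.112&0.713\\-0.356&1.076\end{pmatrix},\qquad \gamma_{11}\approx0.530,\qquad \tau\approx0.9365 .$$
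With orders $(3,2)$, the matrix $J$ has the eigenvalue $1-\gamma_{11}^2a_{11}\approx1.031$. A small error in the skewness of $X_1$ then doubles within 23 sweeps of the linearized iteration.

With equal orders, $\Delta_K<0$ exactly when $K\ge13$, so five mixture components suffice in Corollary 1(b). At $K=13$ the unstable eigenvalue exceeds one by only about $2\times10^{-6}$, so a short run would not reveal it.

**Shared atoms:** Sarkar et al. (2021) share mixture atoms across marginals. Sharing can cause instability even with independent errors and a single atom. Let $d=3$ and let every marginal be $N(\mu,\sigma^2)$, with true values $(0,1)$. Take $R_{12}=R_{13}=-0.7$, $R_{23}=0.5$ and $\Omega={\rm diag}(1,16,16)$.

The two scores for $\mu$ are $\mathbf 1^{\rm T}X$ and $\mathbf 1^{\rm T}R^{-1}X$. All other scores are even functions, so $\mu$ forms its own block of $J$, equal to $1-\mathbf 1^{\rm T}A\mathbf 1/3$. Here
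$$R\mathbf 1=(-0.4,0.8,0.8)^{\rm T},\qquad (R+\Omega)^{-1}\mathbf 1=(5/9,5/63,5/63)^{\rm T}.$$
The eigenvalue is therefore $65/63$, and Theorem 1(a) applies.

## 4 Discussion

**Summary:** Correct specification, identifiability and a regular prior do not guarantee consistency of two-stage sampling under measurement error, whatever fixed number of recalls is collected. A guarantee must either restrict the model further or change the algorithm. Including the copula factor in Step 2 restores the exact posterior as the stationary distribution.

**Scope:** We have not analyzed zero recalls, heteroscedastic errors, or the particular Metropolis–Hastings moves and correlation grid of Sarkar et al. (2021). We make no claim about the accuracy of their data analysis.

**Open questions:** Theorem 1(b) is local and does not prove consistency of $\Pi_n$. Inconsistency is proved on the open set of Theorem 3. Elsewhere in the unstable region we have only the bounds of Theorem 1(a).

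## Appendix A: Supplementary Results

Let $p_\theta(x,w)$ be the joint density of a subject's intake and recalls. Put $\mathcal L_1=\sum_\ell\log f_{\ell,\alpha}(x_\ell)$ and $\mathcal L_2=\log p_\theta(x,w)$. By (A1) and (A2), uniformly in $\theta$,
$$e^{-C(1+|x|^2+|w|^2)}\le p_\theta(x,w)\le Ce^{-c(|x|^2+|w|^2)},\qquad |\mathcal L_b|\le C(1+|x|^2+|w|^2),\tag{A.1}$$
and all $\theta$-derivatives of $\mathcal L_b$ are polynomially bounded. Hence, for some $t_0>0$,
$$E_\theta(e^{2t_0|X|^2}\mid w)\le e^{C(1+|w|^2)}.\tag{A.2}$$
Conditional moments of $X$ thus grow at most polynomially in $|w|$. Since $\partial_\theta E_\theta(h\mid w)={\rm cov}_\theta(h,s_\theta\mid w)$, conditional expectations of polynomially bounded functions are smooth in $\theta$, with polynomially bounded derivatives. This justifies all differentiations under the integral below.

**Lemma 1.** *Let a prior density be bounded above and away from zero on a compact subset of $\mathbb R^p$ that contains a ball of fixed radius around $a_*$. Write $u=|a-a_*|$, and suppose that*
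$$-Cu^2-Du\le h(a)-h(a_*)\le-cu^2+Du .$$
*Then the density $q$ proportional to the prior times $e^{nh}$ satisfies*
$$q(a)\ge c'n^{p/2}e^{-C'n(u^2+D^2)},\qquad \int u^2q\le C'(D^2+1/n),$$
*with constants not depending on $n$ or $D$.*

*Proof.* Use $Du\le cu^2/2+D^2/(2c)$. The prior integral of $e^{n\{h-h(a_*)\}}$ then lies between $c'n^{-p/2}e^{-C'nD^2}$ and $C'n^{-p/2}e^{C'nD^2}$. This gives the lower bound, and also $q\le C'n^{p/2}e^{-cnu^2/2+C'nD^2}$. Integrate separately over $u^2\le4C'D^2/c$ and its complement. ∎

We write $P_*$ and $E_*$ for the sampler's randomness given the data, and now let $p=\dim\Theta$.

**Lemma 2.** *There are a ball $\mathcal U$ around $\theta_0$, a smooth map $T$ on $\mathcal U$ with $T(\theta_0)=\theta_0$ and Jacobian $J$ at $\theta_0$, and data-dependent $B_n=O_P(1)$, such that the following hold for all current states $\theta\in\mathcal U$.*

*(a) $E_*|\theta^+-T(\theta)|^2\le CB_n/n$.*

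*(b) The density of $\theta^+$ at any $\theta'\in\Theta$ is at least $ce^{-CB_n}n^{p/2}e^{-Cn|\theta'-T(\theta)|^2}$.*

*(c) For each $\eta>0$ there is $c_\eta>0$ such that, with probability tending to one, $\sup_{\theta\in\mathcal U}P_*\{|\theta^+-T(\theta)|>\eta\}\le e^{-c_\eta n}$.*

*Proof.* Let $L_b(\theta';\theta)=E[E_\theta\{\mathcal L_b(\theta')\mid W\}]$. At $\theta=\theta_0$, the functions $L_1(\cdot\,;\theta)$ and $L_2(\alpha_0,\cdot\,;\theta)$ have unique nondegenerate maxima at the true values. By compactness and the implicit function theorem, for $\theta$ near $\theta_0$ there are unique smooth maximizers $\alpha_\theta$ of $L_1(\cdot\,;\theta)$ and $R_\theta$ of $L_2(\alpha_\theta,\cdot\,;\theta)$. Both criteria have uniform two-sided quadratic bounds around these maximizers. Set $T(\theta)=(\alpha_\theta,R_\theta)$.

Then $\Psi\{T(\theta),\theta\}=0$, where
$$\Psi(\theta',\theta)=E\{E_\theta(\psi_{\theta'}\mid W)\}.\tag{A.3}$$
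Differentiating $E_\theta\psi_\theta=0$ gives $\partial_1\Psi=-Q$ at the truth. Also $\partial_2\Psi=E\,{\rm cov}(\psi,s\mid W)=Q-\bar Q$. The Jacobian of $T$ is therefore $J$.

Let $\hat L_b$ be the average of $\mathcal L_b$ over the imputed sample, and let $D=\max_b\|\hat L_b-L_b(\cdot\,;\theta)\|_{C^1(\Theta)}$. Split the difference into $E_*\hat L_b-L_b$ and $\hat L_b-E_*\hat L_b$. The first is an average of independent centered smooth functions on $\Theta\times\Theta$. Given the data, the second is such an average on $\Theta$. A Sobolev Hilbert norm of high enough order dominates the $C^1$ norm, and variances add in a Hilbert space. Hence
$$B_n:=1+n\sup_\theta E_*D^2=O_P(1).$$

Apply Lemma 1 to Step 2 with this $D$, and to Step 3 with $D+C|\alpha^+-\alpha_\theta|$. This proves (a). It also proves (b), because $P_*(nD^2\le2B_n)\ge1/2$.

For (c), define $D_0$ like $D$ but with the supremum norm. As in Lemma 1, Step 2 puts mass at most $Cn^{p/2}e^{-n(c\eta^2-4D_0)}$ on $\{|\alpha^+-\alpha_\theta|>\eta\}$. Step 3 obeys the same bound with $D_0+C|\alpha^+-\alpha_\theta|$ in place of $D_0$. It therefore suffices to bound $P_*(D_0>\eta')$ exponentially for each $\eta'>0$. The term $E_*\hat L_b-L_b$ is uniformly $o_P(1)$, so only $\hat L_b-E_*\hat L_b$ matters.

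On $\{|x|^2+|w|^2\le M\}$, the function $\mathcal L_b$ is bounded and Lipschitz in $\theta'$. Hoeffding's inequality on a finite net handles this part. The remaining part is at most $CZ_M$ in absolute value, where
$$Z_M=(1+|x|^2+|w|^2)\,1\{|x|^2+|w|^2>M\}.$$
By (A.2), $\Lambda_M(w)=\sup_\theta\log E_\theta(e^{t_0Z_M}\mid w)$ is at most $C(1+|w|^2)$ and tends to zero as $M\to\infty$. Given $\eta''>0$, choose $M$ with $E\Lambda_M<t_0\eta''/2$. With probability tending to one, the sample average of $\Lambda_M$ obeys the same bound. The average of the $Z_M$ then has $E_*$-mean at most $\eta''/2$ by Jensen's inequality. By Markov's inequality it exceeds $\eta''$ with $P_*$-probability at most $e^{-nt_0\eta''/2}$. ∎

## Appendix B: Proof of Theorem 1

**The exact posterior.** Convolution with a normal density is injective on $L^1$. Hence $\theta_0$ is identified from $W$. Also, $v^{\rm T}\bar s=0$ implies $v^{\rm T}s=0$ and so $v=0$. The observed-data Kullback–Leibler divergence is thus comparable to $|\theta-\theta_0|^2$. Apply Lemma 1 to the average observed log-likelihood, with $D=O_P(n^{-1/2})$ by the Sobolev argument above.

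**Part (a).** Take $\theta_0=0$. Split $\mathbb R^p$ into the spectral subspace of $J$ for eigenvalues of modulus above one and the complementary spectral subspace, writing $x=x_u+x_c$. Choose norms and numbers $1<\mu<\lambda$ with
$$|Jx_u|\ge\lambda|x_u|,\qquad |Jx_c|\le\mu|x_c|,\qquad |x|=|x_u|+|x_c|.$$
Fix $0<\eta<(\lambda-\mu)/3$. On a small enough ball $\mathcal B_\delta\subset\mathcal U$, the remainder $T(x)-Jx$ agrees with a globally $\eta$-Lipschitz map $b$.

We use the standard construction of an invariant graph (Hirsch et al., 1977). On 1-Lipschitz maps $\chi$ from the second subspace to the first with $\chi(0)=0$, consider
$$\chi\ \mapsto\ \Big[y\mapsto J^{-1}\big\{\chi\big(Jy+b_c(\chi(y)+y)\big)-b_u(\chi(y)+y)\big\}\Big],$$
where $J$ is inverted on the first subspace. The image has Lipschitz constant at most $(\mu+2\eta)/\lambda$. The operation contracts the norm $\sup_{y\neq0}|\chi(y)|/|y|$ by the factor $(\mu+3\eta)/\lambda<1$. Its fixed point $\chi$ has a graph that $J+b$ maps into itself.

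Put $V(x)=|x_u-\chi(x_c)|$, which is 1-Lipschitz. Comparing $x$ with the point $\chi(x_c)+x_c$ of the graph gives
$$V\{T(x)\}\ge\kappa V(x)\quad\text{on }\mathcal B_\delta,\qquad\kappa=\lambda-\eta>1.\tag{B.1}$$

Work on $\{B_n\le B\}$, with $B$ so large that this event has probability at least $1-\epsilon$. Fix $\kappa'\in(1,\kappa)$ and a large constant $u$. For $h$ in the first subspace, $V(x+h)+V(x-h)\ge2|h|$. Hence, within distance $3u/\sqrt n$ of any point, there is a ball of radius $u/\sqrt n$ on which $V\ge u/\sqrt n$. By Lemma 2(b), from any start in $\mathcal B_\delta$ the first sweep gives $V(\theta_1)\ge u/\sqrt n$ with probability at least $c_1=c_1(u,B)>0$.

Suppose $\theta_t\in\mathcal B_\delta$ and $V(\theta_t)\ge\kappa'^{\,t-1}u/\sqrt n$. By (B.1), Lemma 2(a) and Chebyshev's inequality, the bound $V(\theta_{t+1})\ge\kappa'^{\,t}u/\sqrt n$ fails with probability at most
$$CB/\{(\kappa-\kappa')\kappa'^{\,t-1}u\}^2 .$$
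Choose $u$ so that these probabilities sum to at most $1/2$. Since $V\le\delta$ on $\mathcal B_\delta$, the chain leaves $\mathcal B_\delta$ within $t_n=\lceil C\log n\rceil$ sweeps with probability at least $c_1/2$. For the stationary chain, a union bound gives $(t_n+1)\Pi_n(\mathcal B_\delta^c)\ge c_1/2$. This is the first inequality.

For the second, let $|T(x)|\le L|x|$ on $\mathcal B_\delta$. By Lemma 2(a), outside an event of probability $O(t_nn^{2a-1})=o(1)$, we have $|\theta_{t+1}|\le L|\theta_t|+n^{-a}$ whenever $t<t_n$ and $\theta_t\in\mathcal B_\delta$. A path that travels from $\mathcal B_{n^{-a}}$ to $\mathcal B_\delta^c$ then spends at least $\log(\delta n^a)/\log(L+1)$ sweeps outside $\mathcal B_{n^{-a}}$. With $\pi=\Pi_n(|\theta|>n^{-a})$, stationarity gives, for large $n$,
$$(t_n+1)\pi\ge(1-\pi)\,\frac{c_1}{4}\,\frac{\log(\delta n^a)}{\log(L+1)} .$$
Hence $\pi\ge ca$.

**Part (b).** Choose a norm and a ball on which $|T(x)|\le\mu|x|$ with $\mu<1$. By Lemma 2(c), with probability tending to one, each sweep leaves the ball with probability at most $e^{-c'n}$. Let $e_t$ be the $L^2(P_*)$ norm of $\theta_t$ on the event that the chain has not yet left. Lemma 2(a) gives $e_{t+1}\le\mu e_t+(CB_n/n)^{1/2}$. The mean squared error is therefore at most $C(\mu^{2t}+B_n/n+te^{-c'n})$. ∎

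## Appendix C: Proof of Theorem 2

For centered jointly normal variables, the Wick product $:\!\xi_1\cdots\xi_k\!:$ is their product minus its projection on polynomials of degree below $k$. We use two facts (Janson, 1997, Chapters 3 and 4).

**(W1)** The conditional expectation of a Wick product, given jointly normal variables, is the Wick product of the conditional expectations.

**(W2)** The expectation of a product of Wick products is a sum over all pairings of the factors in which no pair lies within one Wick product. Each pairing contributes the product of the covariances of its pairs.

**Part (a).** Choose linear coordinates in which the marginal scores are $H_k(X_\ell)=\,:\!X_\ell^k\!:$. Since $\int_{-\infty}^xH_k\phi=-H_{k-1}(x)\phi(x)$, the corresponding derivative of the normal score is $-H_{k-1}$. Put $Y=R^{-1}X$, so that ${\rm cov}(X,Y)=I$. The full score for this coordinate is
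$$H_k(X_\ell)+(Y_\ell-X_\ell)H_{k-1}(X_\ell)=\ :\!Y_\ell X_\ell^{k-1}\!:.\tag{C.1}$$
The scores for $R$ are $:\!Y_\ell Y_{\ell'}\!:$ for $\ell<\ell'$. By (W1) and (W2), both $Q$ and $\bar Q$ are block diagonal by degree. Since ${\rm cov}(\bar X)=\Gamma$ and ${\rm cov}(\bar X,\bar Y)=A$, their blocks of degree $k\ge3$ are $k!\,I$ and $k!\,M_k$.

In degrees one and two there are $2d+d(d-1)/2$ parameters, which is the dimension of the space of centered polynomials of degree at most two. As $Q$ is nonsingular, both sets of scores are bases of this space. The remaining block of $Q^{-1}\bar Q$ therefore represents the operator $h\mapsto E(\bar h\mid X)$ on it. By (W1), its eigenvalues are those of $A$ and their pairwise products, all of which lie in $(0,1)$.

**Part (b).** If $\Omega$ is diagonal, write $A=\Omega^{1/2}B\Omega^{-1/2}$, where $B=I-\Omega^{1/2}(R+\Omega)^{-1}\Omega^{1/2}$ satisfies $0\prec B\prec I$. If $R=I$, take $B=A$. In either case $M_k$ is similar to a principal submatrix of $(\gamma_{\ell\ell'}^{k-1}B_{\ell\ell'})$. Entrywise products of positive definite matrices are positive definite. Applying this to $B$ and to $I-B$, and using $\gamma_{\ell\ell}<1$, puts the eigenvalues of $M_k$ in $(0,1)$.

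**Part (c).** Let $D_k={\rm diag}(\gamma_{\ell\ell}^{(k-1)/2})$ and $S={\rm diag}({\rm sign}\,a_{\ell\ell})$. The off-diagonal correlations of $\Gamma$ have modulus below one, so
$$D_k^{-1}SM_kD_k^{-1}\to{\rm diag}(|a_{\ell\ell}|).$$
Thus $SM_k+M_k^{\rm T}S\succ0$ for large $k$. The inertia theorem (Ostrowski and Schneider, 1962) states that, under this condition, $M_k$ has as many eigenvalues with negative real part as the symmetric matrix $S$ has negative eigenvalues. Hence $r>1$.

**Part (d).** Label the components so that $\gamma_{11}\le\gamma_{22}$, and put $j=k-1\ge2$. We have
$$a_{22}-a_{11}=\frac{\gamma_{22}-\gamma_{11}}{1-\rho^2}\ge0,\qquad0<\det A<{\rm tr}\,A<2,$$
$$\det M_k=(\gamma_{11}\gamma_{22})^j\Delta_k,\qquad\Delta_k=(1-\tau^j)a_{11}a_{22}+\tau^j\det A .\tag{C.2}$$
We first show that, in all cases,
$$\max(0,\det M_k)<{\rm tr}\,M_k<2.\tag{C.3}$$

If $a_{11}\ge0$, then $\gamma_{11}^j\,{\rm tr}\,A\le{\rm tr}\,M_k<{\rm tr}\,A$ and $\Delta_k<{\rm tr}\,A$, which gives (C.3).

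If $x=-a_{11}>0$, then $\Delta_k\le\det A$ and
$${\rm tr}\,M_k=\gamma_{22}^j\,{\rm tr}\,A+(\gamma_{22}^j-\gamma_{11}^j)x<a_{22}.$$
This gives the left inequality in (C.3), and the right one when $a_{22}\le2$.

Suppose then that $a_{22}>2$. Put $\sigma=(1-\rho^2)^{1/2}$ and
$$L=\begin{pmatrix}\rho&\sigma\\1&0\end{pmatrix},\qquad L^{-1}\Gamma L^{-\rm T}=\begin{pmatrix}b_1&b_0\\b_0&b_2\end{pmatrix}.$$
The latter matrix lies strictly between $0$ and $I$, because $0\prec\Gamma\prec R=LL^{\rm T}$. Direct calculation gives $\gamma_{22}=b_1$, ${\rm tr}\,A=b_1+b_2$ and $a_{11}=b_2+\rho b_0/\sigma$. Hence
$$\sigma^2(x+b_2)^2\le b_0^2<(1-b_1)(1-b_2).$$
Since $a_{22}=b_1+b_2+x>2$, we have $b_1<x+b_2$. Therefore
$$(\gamma_{22}-\gamma_{11})x=\sigma^2(b_1+b_2+2x)x\le3\sigma^2(x+b_2)^2<3(1-b_1)(1-b_2).$$
With $q=jb_1^{j-1}(1-b_1)$, the mean value theorem now gives
$${\rm tr}\,M_k<b_1^j(1+b_2)+3q(1-b_2).$$
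The right side is linear in $b_2$. It is at most two at $b_2=0$ and at $b_2=1$, because $q\le\min(1/2,1-b_1^j)$. This proves (C.3).

If $\Delta_k<0$, then $M_k$ has a negative eigenvalue. If $\Delta_k>0$, then (C.3) gives $\det(I-M_k)<1$ and $|{\rm tr}(I-M_k)|<1+\det(I-M_k)$. These are the conditions for both eigenvalues of a real $2\times2$ matrix to lie in the open unit disc.

If $a_{11}\ge0$, every $\Delta_k$ is positive by (C.2), since $\tau=0$ forces $a_{11}>0$. If $a_{11}<0$, then $0<\tau<1$ and $\Delta_k$ decreases strictly to $a_{11}a_{22}<0$. Finally,
$$a_{11}\det(R+\Omega)=1-\rho^2+(\sigma_{22}-\rho\sigma_{12})/m,$$
and symmetrically for $a_{22}$. So $A$ has a negative diagonal entry exactly when $m<m^*$. ∎

## Appendix D: Proof of Corollary 1

**Part (a).** The variables $Y_\ell-X_\ell$ and $X_\ell$ are independent. Hence (C.1) extends to a bounded linear map from all square integrable marginal scores to full scores. In orthonormal Hermite coordinates, $Q$ extends to an invertible operator that differs from the identity by finite rank. The extension of $\bar Q$ is compact, because $\|M_k\|\to0$.

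The matrices of each model are compressions of these operators by projections that converge strongly to the identity. Their products $Q^{-1}\bar Q$, extended by zero, therefore converge in operator norm. By the proof of Theorem 2(c), the limit has an eigenvalue with negative real part. It is isolated, so it persists under small perturbations in norm.

**Part (b).** We first check (A2). The normal score $g$ lies between the smallest and largest of the $(x-\mu_j)/\sigma_j$. Put $\tilde F=\min(F,1-F)$. Mills' ratio shows that both $f$ and $\phi(g)$ lie between $c\tilde F$ and $C(1+|x|)\tilde F$, which bounds $g'=f/\phi(g)$ and its reciprocal. It also bounds each derivative of $F$ by a polynomial times $\tilde F$. Repeated differentiation of $\Phi(g)=F$ then gives (A2). Finite normal mixtures are identifiable up to labeling (Teicher, 1963).

Take each true marginal to be $f_t=N^{-1}\sum_{j=1}^N\phi(\cdot-tj)$. The parameter derivatives of the density span those combinations of $\phi^{(i)}(\cdot-tj)$, $i\le2$, that have integral zero. A basis consists of the divided differences of $\mu\mapsto\phi(\cdot-\mu)$, of orders $k=1,\dots,3N-1$, at the nodes $t,t,t,2t,2t,2t,\dots$.

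After multiplication by $k!$, the $k$th divided difference is an average of $(H_k\phi)(\cdot-\mu)$ over $\mu\in[0,Nt]$. Also $|g(x)-x|\le Nt$. As $t\to0$, the marginal scores and normal-score derivatives in this basis thus converge pointwise to $H_k$ and $-H_{k-1}$. They are bounded by $Ce^{C|x|}$, while the latent densities are bounded by $Ce^{-c|x|^2}$.

Dominated convergence, with conditional Jensen's inequality for $\bar Q$, shows that $Q$ and $\bar Q$ converge to their values at a normal point of order $3N-1$. For small $t$, (A3) therefore holds, and $r>1$ by Theorem 2. Both properties persist at nearby true parameters.

**Part (c).** Add the marginal log-likelihoods of the residuals to $\mathcal L_1$. The bounds (A.1) still hold, so the proofs of Lemma 2 and Theorem 1(a) are unchanged.

Apply the calculation in Appendix C(a) to the standardized normal vector $\xi=(X,U_1,\dots,U_m)$. It gives matrices $\tilde M_k$ built from $\tilde\Gamma={\rm cov}(\bar\xi)$ and $\tilde A=\tilde\Gamma\,{\rm cov}(\xi)^{-1}$. Since ${\rm cov}(U_j\mid W)={\rm cov}(X\mid W)=A\Sigma_U/m$, the diagonal entries of $\tilde A$ are $a_{\ell\ell}$ and $1-a_{\ell\ell}/m$.

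With $W_\bullet$ the mean recall,
$$\bar X=AW_\bullet,\qquad\bar U_j=(W_j-W_\bullet)+(I-A)W_\bullet .$$
Both $A$ and $I-A$ are nonsingular and $m\ge2$, so no two coordinates of $\bar\xi$ are proportional. As in Appendix C(c), $\tilde S\tilde M_k$ has positive definite symmetric part for large $k$, where $\tilde S$ holds the signs of the diagonal of $\tilde A$.

Let $P$ have as columns the normalized indicators of the groups of coordinates of $\xi$ that share a marginal. The degree-$k$ block of $Q^{-1}\bar Q$ is similar to $P^{\rm T}\tilde M_kP$. The signs are constant within groups, so the inertia theorem applies to this block as well. ∎

## Appendix E: Proof of Theorem 3

We find a boundary point of the stable region at which the quadratic term of $T$ does not vanish. Just beyond that point, the chain is drawn into a set that excludes the truth.

**Step 1: A critical error covariance.** Any $\Gamma$ with $0\prec\Gamma\prec R$ arises from $\Sigma_U=m(R\Gamma^{-1}R-R)$. For small $\zeta>0$ and $t\in[0,1]$, we may therefore take
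$$\gamma_{11}=\zeta,\qquad\gamma_{12}=(1+t)\zeta/\rho,\qquad\gamma_{22}=(1-\rho^2)/2 .$$
From $A=\Gamma R^{-1}$, as $\zeta\to0$,
$$a_{11}=-\frac{t\zeta}{1-\rho^2},\qquad a_{12}=O(\zeta),\qquad a_{21}\to-\frac\rho2,\qquad a_{22}\to\frac12,\qquad\tau=O(\zeta).$$
Thus $\Delta_K=a_{11}a_{22}+O(\zeta^K)$. It is negative at $t=1$, and positive at $t=0$ by (C.2). Let $t_*$ be its largest zero in $(0,1)$. Then $t_*=O(\zeta^{K-1})$, and $\Delta_K<0$ on $(t_*,1]$.

At $t_*$ we have $\Delta_k>0$ for $3\le k<K$. By (C.3), the matrix $M_K$ has one zero eigenvalue and one in $(0,2)$. So $J$ has a simple eigenvalue one, and all its other eigenvalues lie in the open unit disc. The left and right null vectors of $M_K$ are
$$u=(1,u_2),\quad u_2=O(\zeta^K),\qquad v=(1,v_2),\quad v_2=O(\zeta^{K-1}).\tag{E.1}$$
We extend them by zeros to the other parameters.

**Step 2: The quadratic term.** Let the truth be $\theta_*$, and put $\theta_h=\theta_*+hv$. In this step and the next, write
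$$\psi=\sum_\ell u_\ell:\!X_\ell^K\!:,\qquad s=\sum_\ell v_\ell:\!Y_\ell X_\ell^{K-1}\!:,\qquad G(X)=E(\bar\psi\mid X)=\sum_\ell u_\ell:\!(AX)_\ell^K\!:.$$
Since $T(\theta_h)-\theta_h=O(h^2)$, expanding (A.3) in its first argument gives
$$K!\,u^{\rm T}\{T(\theta_h)-\theta_h\}=u^{\rm T}\Psi(\theta_h,\theta_h)+O(h^3).$$
Since $E_\theta\psi_\theta=0$, we also have
$$u^{\rm T}\Psi(\theta_h,\theta_h)=\int E_{\theta_h}(u^{\rm T}\psi_{\theta_h}\mid w)\{p_{\theta_*}(w)-p_{\theta_h}(w)\}\,dw .$$
The linear term is $-hK!\,u^{\rm T}M_Kv=0$. The quadratic term is $-\beta h^2$, where
$$\beta=E(Gs_2)+E\{{\rm cov}(\psi,s\mid W)\,\bar s\}+E(\dot\psi\,\bar s).$$
Here $s_2$ is the coefficient of $h^2$ in $f_{\theta_h}/f_{\theta_*}$, and $\dot\psi$ is the derivative of $u^{\rm T}\psi_{\theta_h}$ at $h=0$.

The last term vanishes. Indeed, $\dot\psi$ is a sum of functions of single coordinates, and by (W1), $E(\bar s\mid X_\ell)=(M_Kv)_\ell H_K(X_\ell)=0$.

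For the first term, a draw from $f_{\theta_h}$ is obtained by applying the inverse normal scores to $X\sim N(0,R)$. They have expansions $X_\ell+hv_\ell H_{K-1}(X_\ell)+h^2b_\ell(X_\ell)+O(h^3)$, with polynomially bounded remainders. The functions $b_\ell$ contribute nothing to $E(Gs_2)$, because
$$E(\partial_\ell G\mid X_\ell)=K(u^{\rm T}M_K)_\ell H_{K-1}(X_\ell)=0 .$$
Hence, whatever the marginal families,
$$\beta=\tfrac12\sum_{\ell,\ell'}v_\ell v_{\ell'}E\{\partial_\ell\partial_{\ell'}G\;H_{K-1}(X_\ell)H_{K-1}(X_{\ell'})\}+E(\psi s\bar s)-E(\bar\psi\,\bar s^{\,2}).\tag{E.2}$$

**Step 3: The quadratic term is nonzero.** Write (E.2) as $\sum_{i,j,l}u_iv_jv_l\beta_{ijl}$, symmetric in $j,l$. By (W2), each $\beta_{ijl}$ is a polynomial in the entries of $\Gamma$.

We first evaluate $\beta_{111}$ at $t=0$, where $a_{11}=0$. The first term of (E.2) vanishes. Moreover, $\bar Y_1$ is uncorrelated with $X_1$ and with $\bar X_1$. It must therefore be paired with $Y_1$ in the second term, and with the other $\bar Y_1$ in the third. Either pair has covariance $e=(R^{-1}\Gamma R^{-1})_{11}$, which has a positive limit as $\zeta\to0$.

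The remaining factors can be paired in $N_K=E\{H_K(X_1)H_{K-1}(X_1)^2\}$ ways, and $N_K>0$ because $K$ is even. Using ${\rm cov}(X_1,\bar X_1)={\rm var}(\bar X_1)=\zeta$, we obtain
$$\beta_{111}=eN_K\big(\zeta^{K-1}-\zeta^{3K/2-1}\big).$$
Moving from $t=0$ to $t_*$ changes $\Gamma$, and hence $\beta_{111}$, by $O(\zeta^K)$.

Next, $\beta_{112}=0$ at $\zeta=0$. There the first rows of $A$ and $\Gamma$ vanish, which removes every term containing $(AX)_1$ or $\bar X_1$. Only
$$E\big[:\!X_1^K\!:\ :\!Y_1X_1^{K-1}\!:\ :\!\bar Y_2\bar X_2^{K-1}\!:\big]$$
remains. Its $K$ barred factors are uncorrelated with $X_1$, and at most one of them can be paired with $Y_1$, so it vanishes too.

By (E.1), all contributions other than $\beta_{111}$ are $O(\zeta^K)$. Hence $\beta=eN_K\zeta^{K-1}+O(\zeta^K)$. We fix $\zeta$ so small that $\beta>0$.

**Step 4: A trapping set.** Consider pairs $(\theta_0,\Sigma_U)$ near the critical pair. Assumption (A3) continues to hold, by local injectivity and compactness. The map $T$ depends smoothly on the pair, and the radius of $\mathcal U$ can be kept fixed. Let $1+\epsilon$ be the simple eigenvalue of $J$ near one. The nearby pairs with $\epsilon>0$ form an open set, which contains those with $\theta_0=\theta_*$ and $t$ slightly above $t_*$.

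Use spectral coordinates $(y,z)$ centered at $\theta_0$, with $y$ scalar. By Step 3, $y$ can be rescaled so that $(y^+,z^+)=T(y,z)$ satisfies
$$y^+=(1+\epsilon)y-y^2+O(|y||z|+|z|^2+|y|^3),\qquad |z^+|\le\mu|z|+C(y^2+|z|^2).$$
Here $\mu<1$, in a suitable norm, and all constants are uniform near the critical pair. Choose $L$ with $\mu L+3C<L$, and define
$$\mathcal S=\{0<y\le2\epsilon,\ |z|\le L\epsilon y\},\qquad\mathcal N=\mathcal S\cap\{y\ge\epsilon/2\}.$$
For small $\epsilon$, we have on $\mathcal S$
$$y(1+\epsilon-1.1y)\le y^+\le y(1+\epsilon-0.9y),\qquad |z^+|\le(\mu L+3C)\epsilon y<L\epsilon y^+ .$$
It follows that $0<y^+<2\epsilon$. If $y\ge\epsilon/2$, then $y^+>\epsilon/2$. If $y\le\epsilon/2$, then $y^+\ge(1+0.45\epsilon)y$. Thus $T$ maps the compact set $\mathcal N$ into its interior, and every orbit starting in $\mathcal S$ reaches that interior.

**Step 5: The stationary distribution.** Fix such a pair. The statements in this step hold with probability tending to one. By Lemma 2(c), a sweep from $\mathcal N$ leaves $\mathcal N$ with probability at most $e^{-c_0n}$, for some $c_0>0$.

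Let $\mathcal B_\delta$ be a small ball around $\theta_0$, disjoint from $\mathcal N$. Choose $\theta'\in\mathcal S\cap\mathcal B_\delta$ and $j$ such that $T^j(\theta')$ is interior to $\mathcal N$. By continuity and Lemma 2(c), there is $\eta\in(0,\delta)$ such that a chain started within $\eta$ of $\theta'$ lies in $\mathcal N$ after $j$ sweeps with probability at least $1/2$.

By Lemma 2(b), one sweep from any point of $\mathcal B_\delta$ lands within $\eta$ of $\theta'$ with probability at least $e^{-C\delta^2n}$. Neither $C$ nor $c_0$ depends on $\delta$.

Under stationarity, the probability flows into and out of $\mathcal N$ over $j+1$ sweeps are equal. Hence
$$\tfrac12e^{-C\delta^2n}\,\Pi_n(\mathcal B_\delta)\le(j+1)e^{-c_0n}.$$
Choosing $\delta$ with $C\delta^2<c_0/2$ proves the exponential bound. The statement about the exact posterior follows from Theorem 1. ∎
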